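\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\dif{\mathrm d}
\def\me{\mathrm e}

\begin{document}

\begin{center}
{\Large Exact Polynomial Convergence Rates for\\[.05in] Hamiltonian Assisted Metropolis Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Hamiltonian assisted Metropolis sampling (HAMS) accepts every proposal when the target is standard normal. For other targets, a rejection negates the momentum and discards the noise that would have refreshed it. We ask what this does to the rate of convergence. For potentials with a quadratic scaling limit and nonsingular proposal noise, we show that the total variation distance after $n$ iterations is $n^{-1/\beta+o(1)}$, where $\beta$ is given by a finite-dimensional variational formula. Convergence is faster than every polynomial if and only if the scaling limit is standard normal. For normal targets in any dimension we find $\beta$ in closed form, and we also determine the exact exponent for the single-noise algorithms HAMS-A/B. There is a univariate normal target for which HAMS-A, with its recommended carryover and acceptance rate, gives an infinite asymptotic variance to every nonconstant function of the position. The Metropolized Bussi--Parrinello sampler is not geometrically ergodic for any strongly convex potential with bounded Hessian, at any step size. Finally, we change the rejection step so that geometric ergodicity holds, throughout the stability range, on a class of targets where the original algorithms never have it.

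\section{Introduction}

A Markov chain Monte Carlo algorithm is geometrically ergodic if its distribution approaches the target exponentially fast. This property is the usual basis for central limit theorems, and hence for standard errors and effective sample sizes. For gradient-based samplers, the familiar dividing line is the weight of the tails. The Metropolis-adjusted Langevin algorithm (MALA) and Hamiltonian Monte Carlo lose geometric ergodicity when the tails are heavier than exponential or lighter than normal. They retain it for normal tails, under regularity and step size conditions (Roberts and Tweedie, 1996a; Livingstone et al., 2019; Durmus et al., 2020).

Song and Tan (2023) introduced Hamiltonian assisted Metropolis sampling (HAMS), an irreversible sampler for a position and a momentum. It satisfies generalized detailed balance and is rejection-free for a standard normal target. In practice, preconditioning brings the target only approximately to this form. In HAMS, all of the noise belongs to the proposal, so a rejection sends $(x,u)$ to $(x,-u)$ and a second rejection restores $(x,u)$ exactly. It is natural to ask how fast such a chain converges once rejections can occur.

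This article makes three contributions. First, we find the exact polynomial order of convergence (Proposition~\ref{prop:rate}) and evaluate it for normal targets (Proposition~\ref{prop:normal}). The chain is slowed by strict local minima of the Hamiltonian along leapfrog orbits, where proposals in both directions tend to be rejected. Second, we show that among quadratic scaling limits only the standard normal one avoids these minima (Proposition~\ref{prop:rigid}). A recurrence argument produces them also for many targets with no scaling limit. Third, we give a rejection step that preserves both defining properties of HAMS and restores geometric ergodicity for a class of strongly log-concave targets (Proposition~\ref{prop:repair}). The analysis also covers the underdamped Langevin sampler (UDL) of Bussi and Parrinello (2007), as Metropolized by Song and Tan (2023). All proofs are in the Supplement.

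\vspace{.1in}\textbf{Notation.}
The target on $\mathbb R^k$ is $\pi(x)\propto\exp\{-U(x)\}$. For $z=(x,u)$, write $H(z)=U(x)+|u|^2/2$, $\pi(z)\propto\exp\{-H(z)\}$ and $Jz=(x,-u)$. For a chain $z_n=(x_n,u_n)$ with kernel $K$, let $d_n(z)=\sup_S|K^n(z,S)-\pi(S)|$. Geometric ergodicity means that, for some $\rho<1$, $d_n(z)=O(\rho^n)$ for almost every $z$. We write $t_+=\max(t,0)$ and $1/0=\infty$.

\section{Related methods}\label{sec:related}

Let $A$ be the $2k\times2k$ matrix with diagonal blocks $a_1I,a_3I$ and off-diagonal blocks $a_2I$, where $0\le A\le 2I$. Given $(x,u)$, HAMS draws $(Z_1,Z_2)\sim\mathcal N(0,2A-A^2)$ and proposes
\begin{equation}\label{eq:hams}
\begin{aligned}
y&=x-a_1\nabla U(x)+a_2u+Z_1,\\
u^*&=(a_3-1)u-a_2\nabla U(x)+Z_2+\phi\{y-x+\nabla U(x)-\nabla U(y)\}.
\end{aligned}
\end{equation}
We take the default $\phi=a_2/(2-a_1)$ of Song and Tan (2022). The algorithms HAMS-A and HAMS-B are the cases where $A$ and $2I-A$, respectively, are singular.

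HAMS and UDL can be put in a common form. Fix $\gamma_0\in\{0,1\}$, $a>0$, $0<c<1$ and $-1\le\lambda\le1$, with $a\le1$ if $\gamma_0=1$. Let $\epsilon=\{a(2-a\gamma_0)\}^{1/2}$. Define the leapfrog map $\Psi(x,v)=(y,v^*)$ by
\begin{equation}\label{eq:leap}
\epsilon v=y-x+a\nabla U(x),\qquad \epsilon v^*=y-x-a\nabla U(y).
\end{equation}
It preserves volume, being a composition of three shears, and $\Psi^{-1}=J\Psi J$. The energy error is $\Delta(x,v)=H(y,v^*)-H(x,v)$. As a function of the two positions it equals
\begin{equation}\label{eq:delta}
\begin{aligned}
\delta(x,y)={}&U(y)-U(x)-\frac{a}{\epsilon^2}(y-x)^\T\{\nabla U(x)+\nabla U(y)\}\\
&+\frac{a^2}{2\epsilon^2}\{|\nabla U(y)|^2-|\nabla U(x)|^2\}.
\end{aligned}
\end{equation}

\textit{Common form of HAMS and UDL.}
\begin{itemize}
\item Draw independent $\zeta,\zeta'\sim\mathcal N(0,I)$ and set
\[
v=\sqrt c\,u+\sqrt{1-c}\,\zeta,\quad w=u-\sqrt c\,v,\quad w^*=\lambda w+\sqrt{(1-c)(1-\lambda^2)}\,\zeta'.
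\]
\item Compute $(y,v^*)=\Psi(x,v)$ and $u^*=\sqrt c\,v^*+w^*$.
\item Move to $z^*=(y,u^*)$ with probability $\min\{1,\me^{-\Delta(x,v)}\}$, and otherwise to $(x,-u)$.
\end{itemize}

\begin{lem}\label{lem:form}
Suppose that $0<a_1\le1$ and $0<a_2<\{a_1(2-a_1)\}^{1/2}$. Then HAMS has the common form with $\gamma_0=1$, $a=a_1$, $c=a_2^2/\epsilon^2$ and $\lambda=\{a_3-1-c(1-a)\}/(1-c)$. HAMS-A has $\lambda=-1$, HAMS-B has $\lambda=1$, and $2A-A^2$ is nonsingular exactly when $|\lambda|<1$.
\end{lem}

UDL is, by its definition, the case $\gamma_0=0$ and $\lambda=0$. From now on $K$ is the kernel of the common form. It satisfies generalized detailed balance: under stationarity, $(z_0,z_1)$ and $(Jz_1,Jz_0)$ have the same distribution. Guided Monte Carlo (Horowitz, 1991) is not of this form, because it keeps the refreshed momentum after a rejection.

The closest analysis of HAMS is that of Song and Tan (2022). They obtain the spectral radius in the rejection-free case and the mean acceptance rate for univariate normal targets, but no convergence rate in the presence of rejections. Thin et al.\ (2020) give conditions for ergodicity of generalized Metropolis--Hastings chains. Mixing time bounds are available for Metropolized kinetic Langevin samplers (Bou-Rabee and Oberd\"orster, 2024; Bou-Rabee, 2026). These concern versions that, like guided Monte Carlo, refresh the momentum whether or not a move is accepted.

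Roberts and Tweedie (1996b) showed that rejection probabilities approaching one rule out geometric ergodicity; see Brown and Jones (2022) for quantitative versions. Our lower bounds start from this idea and from conductance (Lawler and Sokal, 1988). Sharp polynomial rates are known for random walk and guided walk samplers on heavy-tailed targets (Jarner and Roberts, 2007; Liu et al., 2026), whereas our targets have normal tails. Our upper bounds combine paths of low elevation (Holley and Stroock, 1988) with the interpolation argument behind weak Poincar\'e inequalities (Liggett, 1991; Andrieu et al., 2022).

\section{Convergence rates}

We use the following conditions as indicated.
\begin{itemize}
\item[(A)] $\nabla U$ is Lipschitz and $\liminf_{|x|\to\infty}U(x)/|x|^2>0$.
\item[(B)] $U_t(x)=U(tx)/t^2$ converges for each $x$ to a limit $F(x)$ as $t\to\infty$.
\item[(C)] $U$ is twice continuously differentiable and $mI\le\nabla^2U\le LI$, where $0<m\le L<2/a$.
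\end{itemize}
Under (A), the Arzel\`a--Ascoli theorem shows that each sequence $t_j\to\infty$ has a subsequence along which $U_t$ and $\nabla U_t$ converge locally uniformly. We call the resulting limits of $U_t$ \emph{tail limits}. Each has a Lipschitz gradient and lies between two positive multiples of $|x|^2$. Condition (B) says that the tail limit is unique, and it is then positively homogeneous of degree two.

Conditions (A) and (B) require neither convexity nor a small step size. They hold, for example, for logistic and probit regression with a normal prior. Condition (C) implies (A), and $aL<2$ is the usual stability condition for leapfrog. A subscript $F$ indicates that $U$ is replaced by $F$.

\subsection{The exact order of convergence}

Under (A) and (B), define
\begin{equation}\label{eq:R}
R(x,u)=\min_v\left\{\frac{|v-\sqrt c\,u|^2}{2(1-c)}+\Delta_F(x,v)_+\right\}.
\end{equation}
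This is the exponential cost of obtaining an accepted proposal from a distant state. Since rejections alternate between $z$ and $Jz$, the chain can leave by the cheaper direction. Accordingly, let
\[
\beta=\sup_{z\ne0}\frac{\min\{R(z),R(Jz)\}}{H_F(z)},\qquad \bar\beta=\sup_{z\ne0}\frac{R(z)}{H_F(z)}.
\]
By continuity and homogeneity, $0\le\beta\le\bar\beta<\infty$.

\begin{prop}\label{prop:rate}
Suppose that (A) and (B) hold. The following statements hold for almost every $z$.
\begin{itemize}
\item[(i)] If $\beta>0$, then $d_n(z)\ge n^{-1/\beta-o(1)}$.
\item[(ii)] If $|\lambda|<1$, then $n^sd_n(z)\to0$ for every $s<1/\beta$. Hence, if also $\beta>0$,
\[
d_n(z)=n^{-1/\beta+o(1)}.
\]
\item[(iii)] If $|\lambda|=1$ and (C) holds, then $n^sd_n(z)\to0$ for every $s<1/\bar\beta$.
\end{itemize}
\end{prop}

\subsection{Rigidity of standard normal tails}

Call $(x,v)$ a \emph{trap} of $F$ if $\Delta_F(x,v)>0$ and $\Delta_F(x,-v)>0$. Equivalently, $H_F$ is strictly larger at both neighbors of $(x,v)$ on its leapfrog orbit. Because $R(x,u)=0$ exactly when $\Delta_F(x,\sqrt c\,u)\le0$, we have $\beta>0$ exactly when a trap exists.

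\begin{prop}\label{prop:rigid}
Suppose that (A) holds.
\begin{itemize}
\item[(i)] Under (B), the statements $\beta=0$, $\bar\beta=0$ and $F(x)\equiv\gamma_0|x|^2/2$ are equivalent.
\item[(ii)] Without assuming (B), suppose that no tail limit coincides on an open ball with a quadratic polynomial whose Hessian $\Gamma$ satisfies $\Gamma^2=\gamma_0\Gamma$. Then there is $s<\infty$ such that, for almost every $z$, $d_n(z)\ge n^{-s}$ for all large $n$.
\end{itemize}
The hypothesis of (ii) holds if $U$ is twice continuously differentiable and, for some $r$, the closed convex hull of $\{\nabla^2U(x):|x|\ge r\}$ contains no solution of $\Gamma^2=\gamma_0\Gamma$.
\end{prop}

Propositions~\ref{prop:rate} and \ref{prop:rigid} have the following direct consequences.

\begin{cor}\label{cor:iff}
(i) Assume (A) and (B), and also (C) in the case of HAMS-A/B. Then HAMS converges faster than every power of $n$, from almost every starting point, if and only if $U(x)/|x|^2\to1/2$ as $|x|\to\infty$.

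(ii) Suppose that $\nabla^2U$ is continuous and bounded, and that $\nabla^2U\ge mI$ for some $m>\gamma_0$. Then $K$ is not geometrically ergodic for any $(a,c,\lambda)$. For UDL, this covers every strongly convex potential with a continuous bounded Hessian.
\end{cor}

Even the correct tail limit does not guarantee geometric ergodicity.

\begin{lem}\label{lem:logistic}
Let $U(x)=|x|^2/2+V(x)$, where $V$ is convex and $\nabla V$ is continuous, bounded and nonconstant. Then HAMS is not geometrically ergodic.
\end{lem}

Consider logistic regression with a nonzero design matrix and a normal prior. After any linear preconditioning, $U(x)=x^\T\Gamma x/2+V(x)$ with $V$ as in Lemma~\ref{lem:logistic}. Propositions~\ref{prop:rate}(i) and \ref{prop:rigid}(i) apply if $\Gamma\ne I$, and Lemma~\ref{lem:logistic} applies if $\Gamma=I$. Thus no preconditioning matrix makes HAMS geometrically ergodic for this model.

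\subsection{Normal targets and HAMS-A/B}

The algorithms commute with translations, so we take $U(x)=x^\T\Gamma x/2$. For $0<\gamma<2/a$, put
\[
\mu=1-a\gamma,\qquad D=a^2\gamma(\gamma-\gamma_0),\qquad \chi=1+(1-c)D,
\]
and define
\[
\beta_1(\gamma)=\begin{cases}
cD/\chi,&\gamma\ge\gamma_0,\\[.05in]
\dfrac{a(1-\gamma)}{2-a}\left(1-\dfrac{\mu^2}{\chi}\right),&\gamma<\gamma_0=1.
\end{cases}
\]

For HAMS-A/B, a single noise vector does not reach every state in one step. The chain can then be confined for a long time even while it accepts proposals. To describe this, let $G=H+R$ and, for $|\lambda|=1$,
\begin{gather*}
p(z)=u+\frac{\sqrt c}{\epsilon}\{(1-\lambda)I-a\Gamma\}x,\qquad
M(p)=\min_{z:\,p(z)=p}\max\{G(z),G(Jz)\},\\
\beta^*=\sup_{z\neq0:\,G(z)\le G(Jz)}\frac{\max\{G(z),M(p(z))\}}{H(z)}-1.
\end{gather*}

\begin{prop}\label{prop:normal}
Let the target be $\mathcal N(0,\Gamma^{-1})$, where $\Gamma\ne\gamma_0I$ has eigenvalues $\gamma_1,\ldots,\gamma_k\in(0,2/a)$.
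\begin{itemize}
\item[(i)] We have $\beta=\max_i\beta_1(\gamma_i)>0$.
\item[(ii)] For HAMS-A/B, $\beta^*\ge\beta$ and $d_n(z)=n^{-1/\beta^*+o(1)}$ for almost every $z$.
\item[(iii)] We have $\beta^*=\beta$ for HAMS-A if all $\gamma_i$ lie in $[1,1/a]$, and for HAMS-B if no $\gamma_i$ lies in $(1,1/a)$.
\end{itemize}
\end{prop}

The inequality $\beta^*\ge\beta$ can be strict, as shown in the Supplement. The two branches of $\beta_1$ have different causes. For $\gamma<\gamma_0$, the chain is held at a distant position, much like an independence sampler whose proposal is too narrow (Mengersen and Tweedie, 1996). For $\gamma>\gamma_0$, it is held by a large momentum, and this can happen at any position. The second mechanism therefore affects every function of the position.

\begin{cor}\label{cor:var}
In the setting of Proposition~\ref{prop:normal}, let $\gamma>\gamma_0$ be an eigenvalue of $\Gamma$. Let $f(x)$ be square integrable and not almost surely constant. For any $\lambda$, the stationary chain satisfies
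\[
\Var\left\{\frac1n\sum_{j=0}^{n-1}f(x_j)\right\}\ge n^{-1/\beta_1(\gamma)-o(1)}.
\]
In particular, if $(2c-1)a^2\gamma(\gamma-\gamma_0)>1$, then every such $f$ has infinite asymptotic variance.
\end{cor}

\textbf{An example.}
The default carryover of HAMS-A in Song and Tan (2023) is $c=(\sqrt2-\sqrt a)/(\sqrt2+\sqrt a)$, and their step size is tuned to an acceptance rate near $70\%$. Take the target $\mathcal N(0,1/64)$, which represents a badly chosen scale, and $a=0.02$. Then $c=9/11$, $\mu=-0.28$ and $D=1.6128$. The stationary acceptance rate is $2\PP(\Delta<0)=2\PP(|y/x|<1)$ (Song and Tan, 2022, Lemma 1). Since $y/x$ is Cauchy with location $\mu$ and scale $8\epsilon$, this rate is $0.70$. However, $(2c-1)D>1.02$, so all the asymptotic variances in Corollary~\ref{cor:var} are infinite.

\section{A modified rejection step}

Guided Monte Carlo suggests that some of the noise should survive a rejection. This can be arranged within HAMS without further random numbers or gradient evaluations. In the decomposition $u=\sqrt c\,v+w$, the acceptance probability does not involve $w$, so it is enough to negate $v$.

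\vspace{.05in}\textit{Modified algorithm.}
\begin{itemize}
\item Generate and accept the proposal as in Section~\ref{sec:related}.
\item Upon rejection, move to $(x,\,u-2\sqrt c\,v)$.
\end{itemize}

\begin{prop}\label{prop:repair}
The modified algorithm leaves $\pi$ invariant and satisfies generalized detailed balance. For $\gamma_0=1$, it is rejection-free for the standard normal target. If (C) holds with $m>\gamma_0$, then it is geometrically ergodic from every starting point, for all $0<c<1$ and $-1\le\lambda\le1$.
\end{prop}

By Corollary~\ref{cor:iff}(ii), the original algorithm is not geometrically ergodic for any target in this class. The class includes the example above. For HAMS, the condition $m>1$ says that the preconditioning should overstate the spread of the target, which can be arranged for any strongly convex potential by rescaling.

\section{Conclusion}

Discarding all of the noise at a rejection makes HAMS converge polynomially, even for normal targets arbitrarily close to the rejection-free one. For a fixed normal target, $\beta=O(\epsilon^4)$ as $\epsilon\to0$, and $\beta\to0$ as $\Gamma\to I$. Our results are therefore compatible with good performance under small steps or accurate preconditioning. For large steps and a misspecified scale, the effect is strong enough to make asymptotic variances infinite.

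Two questions remain open. For HAMS-A/B with non-normal targets, we have only bounded the exponent between $1/\bar\beta$ and $1/\beta$. We also do not know whether condition (B) can be removed from Corollary~\ref{cor:iff}(i). By Proposition~\ref{prop:rigid}(ii), a counterexample would need a tail limit that is exactly quadratic on some ball.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., Lee, A., Power, S., and Wang, A.~Q. (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Annals of Statistics}, 50.

Bou-Rabee, N. (2026). Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.

Bou-Rabee, N. and Oberd\"orster, S. (2024). Mixing of Metropolis-adjusted Markov chains via couplings: The high acceptance regime. \emph{Electronic Journal of Probability}, 29.

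Brown, A. and Jones, G.~L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Bussi, G. and Parrinello, M. (2007). Accurate sampling using Langevin dynamics. \emph{Physical Review E}, 75.

Durmus, A., Moulines, E., and Saksman, E. (2020). Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. \emph{Annals of Statistics}, 48.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. \emph{Communications in Mathematical Physics}, 115.

Horowitz, A.~M. (1991). A generalized guided Monte Carlo algorithm. \emph{Physics Letters B}, 268.

Jarner, S.~F. and Roberts, G.~O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. \emph{Scandinavian Journal of Statistics}, 34.

Lawler, G.~F. and Sokal, A.~D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. \emph{Transactions of the American Mathematical Society}, 309.

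Liggett, T.~M. (1991). $L_2$ rates of convergence for attractive reversible nearest particle systems: The critical case. \emph{Annals of Probability}, 19.

Liu, Y., Zhou, P., and Livingstone, S. (2026). A note on diffusive/random-walk behaviour in Metropolis--Hastings algorithms. arXiv:2603.07310.

Livingstone, S., Betancourt, M., Byrne, S., and Girolami, M. (2019). On the geometric ergodicity of Hamiltonian Monte Carlo. \emph{Bernoulli}, 25.

Mengersen, K.~L. and Tweedie, R.~L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics}, 24.

Meyn, S.~P. and Tweedie, R.~L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.

Roberts, G.~O. and Tweedie, R.~L. (1996a). Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli}, 2.

Roberts, G.~O. and Tweedie, R.~L. (1996b). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika}, 83.

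Song, Z. and Tan, Z. (2022). On irreversible Metropolis sampling related to Langevin dynamics. \emph{SIAM Journal on Scientific Computing}, 44. arXiv:2106.03012.

Song, Z. and Tan, Z. (2023). Hamiltonian-assisted Metropolis sampling. \emph{Journal of the American Statistical Association}, 118. arXiv:2005.08159.

Thin, A., Kotelevskii, N., Andrieu, C., Durmus, A., Moulines, E., and Panov, M. (2020). Nonreversible MCMC from conditional invertible transforms: A complete recipe with convergence guarantees. arXiv:2012.15550.

Tuominen, P. and Tweedie, R.~L. (1994). Subgeometric rates of convergence of $f$-ergodic Markov chains. \emph{Advances in Applied Probability}, 26.

\endgroup

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large Supplementary Material}\end{center}

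Throughout, $C$ denotes a finite positive constant that may change from line to line. We add a constant to $U$, if necessary, so that $U\ge0$.

\section{The distribution of accepted moves}\label{sec:edges}

\subsection{Energy identities}

Define
\begin{gather*}
Q(w,w^*)=\frac{|w|^2}{2(1-c)}+\frac{|w^*-\lambda w|^2}{2(1-c)(1-\lambda^2)},\qquad N=\frac{|\zeta|^2}2+\frac{|\zeta'|^2}2,\\
N^*=\frac{|v^*-\sqrt c\,u^*|^2}{2(1-c)}+\frac{|w-\lambda w^*|^2}{2(1-c)(1-\lambda^2)}.
\end{gather*}
When $|\lambda|=1$, we have $w^*=\lambda w$ and omit the second term in each definition. The function $Q$ is symmetric in its arguments, and expanding the squares gives
\begin{equation}\label{eq:energy}
H(z)+N=H(x,v)+Q(w,w^*),\qquad H(z^*)+N^*=H(y,v^*)+Q(w,w^*).
\end{equation}

Call a possible pair $(z,z^*)$ an \emph{edge}. It is parameterized by $(x,v,w,w^*)$, or by $(x,v,w)$ if $|\lambda|=1$. Let $\nu$ be the distribution of the proposed edge under stationarity, restricted to the event of acceptance. In these parameters its density is proportional to $\me^{-W}$, where
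\[
W=\max\{H(x,v),H(y,v^*)\}+Q(w,w^*).
\]
We call $W$ the \emph{elevation} of the edge. The reversal $(z,z^*)\mapsto(Jz^*,Jz)$ corresponds to $(x,v,w,w^*)\mapsto(y,-v^*,-w^*,-w)$, and so preserves $W$ and $\nu$. By (\ref{eq:R}) and (\ref{eq:energy}), the minimum of $W_F$ over edges starting at $z$ is $G(z)=H_F(z)+R(z)$.

\subsection{Block coordinates}\label{sec:blocks}

If $|\lambda|<1$, every pair of states is an edge, and the map $(x,v,w,w^*)\mapsto(z,z^*)$ multiplies volume by a constant. We then regard a state as one block and an edge as two blocks.

Suppose that $|\lambda|=1$ and (C) holds. Let
\[
T(x)=\frac{\sqrt c}{\epsilon}\{(1-\lambda)x-a\nabla U(x)\}.
\]
Its Jacobian matrix is symmetric, bounded and uniformly definite, so $T$ is a bi-Lipschitz diffeomorphism. From (\ref{eq:leap}),
\begin{equation}\label{eq:T}
u^*-\lambda u=\sqrt c\,(v^*-\lambda v)=T(y)+\lambda T(x).
\end{equation}
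Represent a state by the two blocks $q=\lambda\{u-T(x)\}$ and $p=u+T(x)$. Then $J(q,p)=-\lambda(p,q)$. By (\ref{eq:T}), the edges lead from $(q,p)$ to $(p,r)$, where $r\in\mathbb R^k$ is arbitrary. We write such an edge as three blocks $(q,p,r)$. The map $(x,v,w)\mapsto(q,p,r)$ is a bi-Lipschitz diffeomorphism.

In both cases, the density of $\nu$ in block coordinates lies between two positive multiples of $\me^{-W}$. From any given state, the new block of an accepted move has a density that is bounded below locally uniformly in both arguments. Two accepted moves replace all blocks. Thus $K^2(z,\cdot)$ has a component whose density is bounded below whenever $z$ and the end point lie in compact sets. It follows that $K$ and $K^2$ are irreducible and aperiodic, and that compact sets are small. This argument uses only accepted moves, so it applies to the modified algorithm too.

Under (A) and (B), $t^{-2}H(t\,\cdot)\to H_F$ and $t^{-2}W(t\,\cdot)\to W_F$ locally uniformly in block coordinates. For $|\lambda|=1$, this uses that the uniformly bi-Lipschitz maps $T(t\,\cdot)/t$ converge to $T_F$, together with their inverses. The limits $H_F$ and $W_F$ are continuous, homogeneous of degree two and positive away from zero.

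\section{Two bounds on the convergence rate}

\subsection{A lower bound from bottlenecks}

\begin{lem}\label{lem:lower}
Let $S_1,S_2,\ldots$ be sets such that each state belongs to finitely many of them. Suppose that for some $h,g>0$ and all large $t$,
\[
\pi(S_t)\ge\me^{-ht^2},\qquad \PP_\pi(z_0\in S_t,\ z_1\notin S_t)\le\me^{-gt^2}\pi(S_t).
\]
Then $d_n(z)\ge n^{-h/g-o(1)}$ for almost every $z$.
\end{lem}

\textit{Proof.} Fix $0<g'<g$ and let $n_t=\lfloor\me^{g't^2}\rfloor$. Define
\[
\psi_t(z)=1\{z\notin S_t\}\,\PP_z(z_j\in S_t\text{ for some }j\le n_t)/\pi(S_t).
\]
Under stationarity, entering and leaving $S_t$ in a given step are equally likely. Hence $\int\psi_t\,\dif\pi\le\me^{-(g-g')t^2}$ for large $t$. These bounds are summable, so $\psi_t(z)\to0$ for almost every $z$. For such $z$, large $t$ and $n_{t-1}<n\le n_t$, we obtain $d_n(z)\ge\pi(S_t)/2\ge\me^{-ht^2}/2$, while $\log n\ge g'(t-1)^2$. Now let $g'\uparrow g$ along a sequence. \hfill$\square$

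\subsection{An upper bound from paths}

Assume (A) and (B), and also (C) if $|\lambda|=1$, and work in block coordinates. A \emph{path} is a sequence of states in which consecutive states are joined by an edge, in either direction. Each step of a path introduces one new block.

Call $b\ge0$ \emph{admissible} if for every $\eta>0$ there is $C$ with the following property. From each $z$ there is a path to the unit ball, of length at most $C\log(2+|z|)$, whose edges all satisfy $W_F\le(1+b+\eta)H_F(z)$. By reversal, it suffices to find such a path from one of $z$ and $Jz$.

\begin{lem}\label{lem:upper}
If $b$ is admissible, then for almost every $z$, $n^sd_n(z)\to0$ for all $s<1/b$.
\end{lem}

\textit{Proof.} We use Theorem 2.1 of Tuominen and Tweedie (1994) in the following form. Suppose that an irreducible aperiodic chain has a small set $S$ whose return time $\tau_S$ satisfies $\sup_{z\in S}\EE_z\tau_S^{1+s}<\infty$, where $s>0$. Then $n^sd_n(z)\to0$ for $\pi$-almost every $z$.

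\textbf{Step 1: a weighted inequality.}
Let $S_0=\{|z|\le3\}$, which is invariant under $J$, and let $f$ be bounded and vanish on $S_0$. With inner products in $L^2(\pi)$,
\[
\mathcal E(f):=\langle f,f-Kf\rangle=\tfrac12\EE_\pi\{f(z_1)-f(z_0)\}^2\ge\tfrac12\int\{f(z^*)-f(z)\}^2\,\dif\nu.
\]
Take a path from $z$ as in the definition of admissibility. Perturb each block, at the time it is introduced, by an independent uniform vector in the unit ball. This gives a random path $\xi_0,\ldots,\xi_l$ with $\xi_l\in S_0$. Its first state is uniform on the product $B_z$ of the unit balls around the blocks of $z$.

Each perturbed edge has a density bounded by a constant. The unperturbed edges have norm at most $C|z|$, so Section~\ref{sec:blocks} shows that the perturbed edges satisfy $W\le(1+b+2\eta)H(z)+C$. By the Cauchy--Schwarz inequality,
\[
\int_{B_z}f(\xi)^2\,\dif\xi\le Cl\sum_{j<l}\EE\{f(\xi_{j+1})-f(\xi_j)\}^2\le C\me^{(1+b+3\eta)H(z)}\mathcal E(f).
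\]
Multiply by $\me^{-(1+b+4\eta)H(z)}$ and integrate over $z$. Since $H(\xi)/H(z)\to1$ uniformly over $\xi\in B_z$ as $|z|\to\infty$, and $\eta$ is arbitrary, we obtain for each $b'>b$
\begin{equation}\label{eq:hardy}
\int f^2\me^{-b'H}\,\dif\pi\le C\,\mathcal E(f).
\end{equation}

\textbf{Step 2: hitting times.}
Fix $0<r<1/b$ and choose $b'>b$ with $rb'<1$. If also $0\le f\le1$, then H\"older's inequality and (\ref{eq:hardy}) give
\[
\|f\|^2\le\left(\int f^2\me^{-b'H}\dif\pi\right)^{r/(1+r)}\left(\int\me^{rb'H}\dif\pi\right)^{1/(1+r)}\le C\,\mathcal E(f)^{r/(1+r)}.
\]
Let $f_n(z)$ be the probability that the lazy chain $(I+K)/2$, started at $z$, avoids $S_0$ at times $0,\ldots,n$. Then $0\le f_{n+1}\le(f_n+Kf_n)/2$, and therefore
\[
\|f_{n+1}\|^2\le\|f_n\|^2-\tfrac12\mathcal E(f_n)\le\|f_n\|^2-C^{-1}\|f_n\|^{2(1+1/r)}.
\]
This recursion gives $\|f_n\|^2=O(n^{-r})$.

The adjoint of $K$ is $JKJ$. Conditioning on the state at time $n$, the stationary lazy chain avoids $S_0$ up to time $2n$ with probability $\langle f_n\circ J,f_n\rangle=O(n^{-r})$. Laziness only delays hitting. Thus $\sigma=\min\{n\ge0:z_n\in S_0\}$ satisfies $\PP_\pi(\sigma>n)=O(n^{-r})$ for the original chain, for every $r<1/b$. By stationarity, $\PP_\pi(\sigma=n)=\int_{S_0}\PP_z(\tau_{S_0}>n)\,\dif\pi$. Consequently $\psi(z)=\EE_z\tau_{S_0}^{1+r}$ is integrable over $S_0$ for every $r<1/b$.

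\textbf{Step 3: a uniform moment bound.}
Let $0<s<r<1/b$. The kernel $K_0$ of successive visits to $S_0$ preserves the restriction of $\pi$ to $S_0$. Hence, for large $C_1$, the set
\[
S=\Big\{z\in S_0:\sum_{j\ge0}(j+1)^{-2}K_0^j\psi(z)\le C_1\Big\}
\]
has positive measure. For a chain started in $S$, the successive excursions from $S_0$ have lengths $\tau^{(j)}$, $j\ge0$, with $\EE_z(\tau^{(j)})^{1+r}\le C_1(j+1)^2$.

Let $Y$ be the number of excursions needed to return to $S$. Since $\inf_{z\in S_0}K^2(z,S)>0$, the tail of $Y$ is geometric, uniformly in $z\in S$. With $\theta=1/(1+s)-1/(1+r)>0$, the Minkowski and H\"older inequalities give
\[
(\EE_z\tau_S^{1+s})^{1/(1+s)}\le\sum_{j\ge0}\{C_1(j+1)^2\}^{1/(1+r)}\,\PP_z(Y>j)^{\theta}\le C,\qquad z\in S.
\]
The set $S$ is small, so the cited theorem applies. Finally, let $s\uparrow1/b$ along a sequence. \hfill$\square$

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:form}}

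Put $v=(a_2u+Z_1)/\epsilon$ and $w=u-\sqrt c\,v$. Since $\phi=\sqrt c\,a/\epsilon$, the proposal (\ref{eq:hams}) becomes $(y,v^*)=\Psi(x,v)$ and $u^*=\sqrt c\,v^*+w^*$, where
\[
w^*=(a_3-1)u+Z_2-\sqrt c\,(1-a)v.
\]
Let $u\sim\mathcal N(0,I)$. From the blocks of $2A-A^2$ we find
\begin{gather*}
\Var(v)=I,\qquad \Cov(v,u)=\sqrt c\,I,\qquad \Cov(w^*,v)=0,\\
\Var(w^*)=\Var(w)=(1-c)I,\qquad \Cov(w^*,w)=\lambda(1-c)I.
\end{gather*}
Thus $|\lambda|\le1$, and the conditional distribution of $(v,w^*)$ given $u$ is that of the common form. Given $u$, the pair $(v,w^*)$ is an invertible affine function of $(Z_1,Z_2)$, which proves the statement on nonsingularity. HAMS-A has $a_3=c(2-a)$ and HAMS-B has $a_3=2-ac$, giving $\lambda=-1$ and $\lambda=1$.

The acceptance ratio of HAMS is $\exp\{H(z)-H(z^*)+N-N^*\}$, because $N^*$ is the value of $N$ for the reversed edge. By (\ref{eq:energy}) it equals $\me^{-\Delta}$, in agreement with Song and Tan (2022, Corollary 2).

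\subsection{Proof of Proposition~\ref{prop:rate}}

(i) Let $\alpha(z)$ be the probability of acceptance from $z$, and let $R_U$ be defined by (\ref{eq:R}) with $U$ in place of $F$. For $0<\eta<1$,
\[
\frac{|v-\sqrt c\,u|^2}{2(1-c)}+\Delta(x,v)_+\ge(1-\eta)R_U(z)+\eta\frac{|v-\sqrt c\,u|^2}{2(1-c)}.
\]
Integration over $v$ gives $\alpha(z)\le\eta^{-k/2}\exp\{-(1-\eta)R_U(z)\}$. Moreover, $t^{-2}R_U(tz)=R_{U_t}(z)\to R(z)$ locally uniformly, because the minimizers stay bounded. Hence, uniformly over $\xi$ in bounded sets,
\begin{equation}\label{eq:alpha}
\alpha(tz+\xi)\le\exp[-\{R(z)-o(1)\}t^2].
\end{equation}
Take $z$ with $\min\{R(z),R(Jz)\}>0$, and let $S_t$ be the union of the unit balls around $tz$ and $tJz$. A rejection cannot leave $S_t$. Lemma~\ref{lem:lower} applies with any $h>H_F(z)$ and $0<g<\min\{R(z),R(Jz)\}$. Choosing a sequence with $g/h\to\beta$ proves (i).

(ii) We show that $\beta$ is admissible. We may assume $G(z)\le G(Jz)$, so that $G(z)\le(1+\beta)H_F(z)$. Choose an edge $(z,z^*)$ with $W_F=G(z)$; then $|z^*|\le C|z|$. For $0<\theta<1$, the path
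\[
z,\ z^*,\ \theta z,\ \theta z^*,\ \theta^2z,\ \ldots
\]
has edges $\theta^j(z,z^*)$ and $\theta^j(\theta z,z^*)$. By homogeneity and uniform continuity on compact sets, $\theta$ can be chosen independently of $z$ so that all of them have $W_F\le G(z)+\eta H_F(z)$. The path reaches the unit ball within $C\log(2+|z|)$ steps. Lemma~\ref{lem:upper} gives (ii).

(iii) Write $z=(q,p)$. There is an edge $(q,p,r)$ with $W_F=G(z)$ and, by reversal, an edge $(\tilde r,q,p)$ with $W_F=G(Jz)$. The path
\begin{equation}\label{eq:shrink}
(q,p),\ (p,r),\ (\theta q,p),\ (\tilde r,\theta q),\ (\theta q,\theta p)
\end{equation}
has edges $(q,p,r)$, $(\theta q,p,r)$, $(\tilde r,\theta q,p)$ and $(\tilde r,\theta q,\theta p)$. For $\theta$ close to one, independently of $z$, these satisfy $W_F\le\max\{G(z),G(Jz)\}+\eta H_F(z)$. Repeating (\ref{eq:shrink}) at the scales $\theta,\theta^2,\ldots$ shows that $\bar\beta$ is admissible, and Lemma~\ref{lem:upper} gives (iii).

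\subsection{Proof of Proposition~\ref{prop:rigid}}

(i) Suppose that $F$ and its gradient agree with those of $\gamma|\cdot|^2/2$ at both $x$ and $y$. Then (\ref{eq:delta}) and $\epsilon^2=2a-a^2\gamma_0$ give
\begin{equation}\label{eq:quad}
\delta_F(x,y)=\frac{a^2\gamma(\gamma-\gamma_0)}{2\epsilon^2}(|y|^2-|x|^2).
\end{equation}
Thus $F\equiv\gamma_0|x|^2/2$ implies $\bar\beta=0$, which implies $\beta=0$.

For any other $F$ we construct a trap. This means finding $x$ and points $y_\pm$ with midpoint $x-a\nabla F(x)$ such that $\delta_F(x,y_\pm)>0$. Let $\gamma(e)=2F(e)>0$ for unit vectors $e$. Euler's identity gives $e^\T\nabla F(e)=\gamma(e)$. If $e$ is an extremum of $\gamma(\cdot)$ on the sphere, then $\nabla F(te)=\gamma(e)te$ for $t\ge0$.

First suppose that the minimum $\gamma=\gamma(e)$ is less than $\gamma_0$. Then $\gamma_0=1$ and $0<1-a\gamma<1$. By (\ref{eq:quad}), $x=e$ and $y_\pm=(1-a\gamma)e$ form a trap.

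Otherwise $\gamma(\cdot)\ge\gamma_0$, and the maximum $\gamma=\gamma(e)$ exceeds $\gamma_0$. For any unit vector $e'$, formula (\ref{eq:delta}) and $|\nabla F(e')|\ge\gamma(e')$ give
\[
\delta_F(0,e')\ge a^2\gamma(e')\{\gamma(e')-\gamma_0\}/(2\epsilon^2).
\]
If $\gamma(-e)>\gamma_0$, then $x=0$ and $y_\pm=\pm e$ form a trap.

In the remaining case $\gamma(-e)=\gamma_0=1$, and $-e$ is a minimizer. Take $x=e$, $y_-=-te$ and $y_+=\{t+2(1-a\gamma)\}e$. For large $t$, (\ref{eq:quad}) gives $\delta_F(x,y_+)>0$, and (\ref{eq:delta}) gives $\delta_F(x,y_-)=a(\gamma-1)t/\epsilon^2+O(1)>0$.

\vspace{.05in}
(ii) Let $F$ be a tail limit. We first show that the closed set $\{\Delta_F=0\}$ has empty interior. If not, $\delta_F$ vanishes on a product $B\times B'$ of balls. Taking double differences in (\ref{eq:delta}) gives
\[
(y-y')^\T\{\nabla F(x)-\nabla F(x')\}=(x-x')^\T\{\nabla F(y)-\nabla F(y')\}
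\]
for $x,x'\in B$ and $y,y'\in B'$. Letting $x-x'$ run through a basis shows that $\nabla F$ is affine on $B'$. Let $\Gamma$ be the Hessian of $F$ there. By (\ref{eq:delta}), the Hessian of $y\mapsto\delta_F(x,y)$ on $B'$ is $(a/\epsilon)^2(\Gamma^2-\gamma_0\Gamma)$. It must vanish, contrary to the hypothesis.

Next we show that $F$ has a trap, by the argument of Poincar\'e recurrence. Suppose that it has none. By Baire's theorem, the points $z$ with $\Delta_F(\Psi_F^nz)\neq0$ for all $n\ge0$ are dense. On the orbit of such a point, a decrease of $H_F$ must be followed by another decrease, since an increase would create a trap.

The function $\delta_F$ is antisymmetric and not identically zero. Hence there are an open ball $B$ and a level $h$ with $H_F\circ\Psi_F<h<H_F$ on $B$. By density and continuity, $H_F\circ\Psi_F^n\le h$ on $B$ for every $n\ge1$. It follows that $\Psi_F^n(B)\cap B=\emptyset$ for $n\ge1$, so the sets $\Psi_F^n(B)$ are pairwise disjoint. They have the same positive volume and lie in the bounded set $\{H_F\le h\}$, which is impossible.

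Finally we return to $U$. There is an integer $j$ such that for every $t\ge j$ there is a point $(x_t,v_t)$, of norm in $[1/j,j]$, with $\Delta_{U_t}\ge1/j$ on the balls of radius $1/j$ around $(x_t,\pm v_t)$. Otherwise, choose a violating $t_j\ge j$ for each $j$ and extract a tail limit. This limit has a trap, necessarily nonzero, and locally uniform convergence gives a contradiction.

Let $S_t$ be the union of the unit balls around $t(x_t,\pm v_t/\sqrt c)$. For large $t$, a proposal from $S_t$ has either $|\zeta|\ge t/(2j)$ or $\Delta\ge t^2/j$. Thus $\alpha\le\me^{-gt^2}$ on $S_t$ for some $g>0$, while $\pi(S_t)\ge\me^{-h't^2}$ for some $h'<\infty$. Lemma~\ref{lem:lower} proves (ii).

For the last assertion, suppose that a tail limit has constant Hessian $\Gamma$ on a ball, whose closure we may assume avoids the origin. By the divergence theorem, the averages of $\nabla^2U_t$ over this ball converge to $\Gamma$ along the corresponding sequence. Hence $\Gamma$ belongs to the stated convex hull.

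\subsection{Proof of Lemma~\ref{lem:logistic}}

Let $V_\infty(e)=\sup_xe^\T\nabla V(x)$. For fixed $y_0$, convexity shows that $e^\T\nabla V(y_0+te)$ increases to $\lim_{t\to\infty}V(y_0+te)/t$. Since $V$ is Lipschitz, this limit does not depend on $y_0$, and so equals $V_\infty(e)$. For fixed $x$, (\ref{eq:delta}) gives
\[
\delta(x,y)=V(y)-\frac{y^\T\nabla V(x)+(1-a)y^\T\nabla V(y)}{2-a}+O(1).
\]
Therefore $\delta(x,y_0+te)/t\to\{V_\infty(e)-e^\T\nabla V(x)\}/(2-a)$.

Choose $e$ such that $e^\T\nabla V$ is nonconstant, and choose $x$ where it lies strictly between its infimum and supremum. The limit is then positive for both $e$ and $-e$. By dominated convergence, $\alpha(x,\pm te)\to0$. Since $\pi$ has no atoms, $d_n(z)\ge[1-\max\{\alpha(z),\alpha(Jz)\}]^n$. The function $\alpha$ is continuous, so for every $\rho<1$ there is a nonempty open set on which $d_n(z)\ge\rho^n$ for all $n$. This rules out geometric ergodicity.

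\subsection{Proof of Proposition~\ref{prop:normal}}

We work in an eigenbasis of $\Gamma$, and subscripts $i$ refer to coordinates.

(i) Put $\bar y_i=\mu_ix_i+\epsilon\sqrt c\,u_i$. By (\ref{eq:quad}),
\begin{equation}\label{eq:Rnormal}
2\epsilon^2R(z)=\min_y\left[\frac{|y-\bar y|^2}{1-c}+\Big\{\sum_iD_i(y_i^2-x_i^2)\Big\}_+\right].
\end{equation}
We have $|\mu_i|<1$. If $D_i<0$, then $|D_i|<a\gamma_i<1$, so $0<\mu_i<\chi_i<1$. In particular all $\chi_i$ are positive. Removing the positive part in (\ref{eq:Rnormal}) gives
\[
2\epsilon^2R(z)\ge\sum_iD_i(\bar y_i^2/\chi_i-x_i^2).
\]
Let $e_i$ be the $i$th basis vector. Take $z=(0,e_i)$ if $D_i\ge0$ and $z=(e_i,0)$ if $D_i<0$. Then both $R(z)$ and $R(Jz)$ are at least $\beta_1(\gamma_i)H(z)$.

For the opposite inequality, evaluate (\ref{eq:Rnormal}) for $(x,\pm u)$ at
\[
y_i^\pm=\begin{cases}\mu_ix_i\pm\epsilon\sqrt c\,u_i/\chi_i,&D_i\ge0,\\ \mu_ix_i/\chi_i\pm\epsilon\sqrt c\,u_i,&D_i<0.\end{cases}
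\]
For either sign, the first term in (\ref{eq:Rnormal}) is
\[
\sum_{D_i\ge0}\frac{(1-c)D_i^2\epsilon^2cu_i^2}{\chi_i^2}+\sum_{D_i<0}\frac{(1-c)D_i^2\mu_i^2x_i^2}{\chi_i^2}.
\]
The average over the two signs of the sum in braces is at most
\[
\sum_{D_i\ge0}\frac{D_i\epsilon^2cu_i^2}{\chi_i^2}+\sum_{D_i<0}|D_i|\Big(1-\frac{\mu_i^2}{\chi_i^2}\Big)x_i^2.
\]
This bound is nonnegative, so it also bounds the positive part for at least one sign. Adding the last two displays gives
\[
2\epsilon^2\min\{R(z),R(Jz)\}\le\epsilon^2\sum_{D_i\ge0}\beta_1(\gamma_i)u_i^2+\epsilon^2\sum_{D_i<0}\beta_1(\gamma_i)\gamma_ix_i^2.
\]
Hence $\beta=\max_i\beta_1(\gamma_i)$, which is positive because $\Gamma\ne\gamma_0I$.

\vspace{.05in}
(ii) The inequality $\beta^*\ge\beta$ follows from the definitions. The block coordinates are now linear, and $W$ is the maximum of two positive definite quadratic forms. Consequently $W$, $G$ and $M$ are even, convex, continuous and homogeneous of degree two.

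We first show that $\beta^*$ is admissible. Let $z=(q,p)$ satisfy $G(z)\le G(Jz)$, and let $z'=(q',p)$ attain $M(p)$. Choose edges $(q,p,r)$ and $(q',p,r')$ with elevations $G(z)$ and $G(z')$. All these blocks have norm at most $C|z|$. Divide the segment from $(q,r)$ to $(q',r')$ at equally spaced points $(q_j,r_j)$, $j=0,\ldots,l$. The path
\[
(q_0,p),\ (p,r_0),\ (q_1,p),\ (p,r_1),\ \ldots,\ (q_l,p)
\]
joins $z$ to $z'$ through the edges $(q_j,p,r_j)$ and $(q_{j+1},p,r_j)$. By convexity and uniform continuity, $l$ can be chosen independently of $z$ so that all elevations are at most $\max\{G(z),M(p)\}+\eta H(z)$. From $z'$, continue by repeating (\ref{eq:shrink}), with elevations at most $M(p)+\eta H(z)$. Thus $\beta^*$ is admissible, and Lemma~\ref{lem:upper} gives the upper bound.

For the lower bound, Proposition~\ref{prop:rate}(i) suffices if $\beta^*=\beta$. Otherwise, the supremum defining $\beta^*$ is approached by states $z=(q,p)$ with $G(z)<M(p)$. Fix such a state and a level $\ell$ with $G(z)<\ell<M(p)$; note that $p\ne0$. Define
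\[
S_t'=\{(q',p'):\min(|p'-tp|,|p'+tp|)\le1,\ G(q',p')<\ell t^2\},\qquad S_t=S_t'\cup JS_t'.
\]
For large $t$, $S_t'$ contains the unit ball around $tz$, and $M(p')>\ell t^2$ on $S_t'$. A rejection does not leave $S_t$. Neither does an edge with $W<\ell t^2$, for the following two reasons.
\begin{itemize}
\item If such an edge $(q',p',r)$ starts in $S_t'$, its end point $\xi$ has $J\xi=-\lambda(r,p')$, and $G(J\xi)<\ell t^2$ by reversal. Hence $\xi\in JS_t'$.
\item If $\xi\in S_t'$, then $\max\{G(\xi),G(J\xi)\}\ge M(p(\xi))>\ell t^2$, so $G(J\xi)>\ell t^2$. Hence no such edge starts in $JS_t'$.
\end{itemize}
The stationary probability of leaving $S_t$ is therefore at most $\nu(W\ge\ell t^2)\le\me^{-\{\ell-o(1)\}t^2}$, whereas $\pi(S_t)\ge\me^{-\{H(z)+o(1)\}t^2}$. Lemma~\ref{lem:lower} applies with any $h>H(z)$ and $0<g<\ell-H(z)$. Choosing a sequence with $g/h\to\beta^*$ completes the proof of (ii).

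\vspace{.05in}
(iii) Both hypotheses say that $\lambda D_i\mu_i\le0$ for all $i$. It suffices to prove $M(p)\le\min_{q,r}W(q,p,r)$, because then $M(p(z))\le G(z)$ for all $z$.

Reversal and evenness give $W(q,p,r)=W(r,p,q)$. By convexity, the minimum is attained at an edge $(q,p,q)$. Let $z=(q,p)$ be its first state. Its second state is $-\lambda Jz$, so $y=-\lambda x$ and the energy error vanishes in each coordinate. For edges of this form,
\[
v_i=-\frac{\lambda(1+\lambda\mu_i)}{\epsilon}x_i,\qquad p_i=w_i-\frac{2\lambda\sqrt c}{\epsilon}x_i,\qquad
2W=\sum_i\Big(\gamma_ix_i^2+v_i^2+\frac{w_i^2}{1-c}\Big).
\]
At the minimum for given $p$, both $w_i$ and $-\lambda x_i$ have the sign of $p_i$. So do $v_i$ and $u_i=\sqrt c\,v_i+w_i$. Thus $\lambda x_iu_i\le0$, and hence $D_i\mu_ix_iu_i\ge0$.

Let $R_i$ and $G_i$ be the univariate versions of $R$ and $G$. By (\ref{eq:Rnormal}), for fixed $x_i$, $R_i$ is nondecreasing in $|\bar y_i|$ if $D_i\ge0$ and nonincreasing if $D_i\le0$. Negating $u_i$ subtracts $4\epsilon\sqrt c\,\mu_ix_iu_i$ from $\bar y_i^2$. It follows that $G_i(x_i,-u_i)\le G_i(x_i,u_i)$. The positive part is subadditive, so $G\le\sum_iG_i$. Therefore
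\[
M(p)\le\max\{G(z),G(Jz)\}\le\sum_iG_i(x_i,u_i)\le W(q,p,q),
\]
as required.

\vspace{.05in}
\textbf{Strict inequality.}
Consider HAMS-A with $k=1$ and $a<1$, and let $\gamma\uparrow1$. Then $\beta=|D|\{1+o(1)\}$. By (\ref{eq:Rnormal}), $2\epsilon^2R=|D|\{(x^2-\bar y^2)_++o(1)\}$ locally uniformly. The minimizer $z$ of $H$ on the line $p=1$ has $xu>0$, so $G(z)\le G(Jz)$. In the limit it satisfies $\epsilon\sqrt c\,u=ax$. Minimizing $G\circ J$ on the line gives
\[
M(1)\ge H(z)+|D|\{2a(1-a)x^2/\epsilon^2+o(1)\}.
\]
Hence $\liminf\beta^*/\beta\ge4c(1-a)/\{a+c(2-a)\}$, which tends to $2$ as $a\to0$.

\subsection{Proof of Corollary~\ref{cor:var}}

Choose $\eta>0$ and a bounded set $B$ of positive measure on which $|f-\EE_\pi f|\ge\eta$. Let $e$ be a unit eigenvector for $\gamma$, and let $S_t=\{(x,u):x\in B,\ \min(|u-te|,|u+te|)\le1\}$. Then $\pi(S_t)=\me^{-\{1+o(1)\}t^2/2}$.

We showed above that $R(0,\pm e)\ge\beta_1(\gamma)/2$. Fix $0<b<\beta_1(\gamma)$ and set $t^2=2(\log n)/b$. By (\ref{eq:alpha}), $\alpha\le1/n$ on $S_t$ for large $n$. With probability at least $\pi(S_t)(1-1/n)^{n-1}$, the chain starts in $S_t$ and $x_0=\cdots=x_{n-1}$. The variance is therefore at least $\eta^2\pi(S_t)/\me=n^{-1/b-o(1)}$. Now let $b\uparrow\beta_1(\gamma)$. Finally, $\beta_1(\gamma)>1$ is equivalent to $(2c-1)D>1$.

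\subsection{Proof of Proposition~\ref{prop:repair}}

The accepted moves are unchanged. Hence the rejection-free property follows from (\ref{eq:quad}), and $\nu$ is still invariant under reversal. A rejection now leads from $(x,\sqrt c\,v+w)$ to $(x,-\sqrt c\,v+w)$. The reversal of this pair is obtained by negating $w$, which changes neither the stationary density of $(x,v,w)$ nor the probability of rejection. Thus $(z_0,z_1)$ and $(Jz_1,Jz_0)$ have the same distribution when $z_0\sim\pi$. In particular, $z_1\sim\pi$.

\textbf{Step 1: bounded velocities.}
Let $V(x)=U(x)-\gamma_0|x|^2/2$, $g=\nabla U(x)$ and $y=x-ag$. Put
\[
d=\nabla V(x)-\nabla V(y),\qquad E=V(x)-V(y)-(x-y)^\T\nabla V(y).
\]
Then $\nabla U(y)=(1-a\gamma_0)g-d$, and
\begin{align*}
-\Delta(x,0)&=ag^\T\nabla U(y)+\frac{\gamma_0a^2|g|^2}2+E-\frac{a\,|(2-a\gamma_0)g-d|^2}{2(2-a\gamma_0)}\\
&=E-\frac{a|d|^2}{2(2-a\gamma_0)}.
\end{align*}
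Since $(m-\gamma_0)I\le\nabla^2V\le(L-\gamma_0)I$, the standard inequalities for smooth convex functions give $|d|^2\le2(L-\gamma_0)E$ and $E\ge(m-\gamma_0)a^2|g|^2/2$. Therefore
\[
\Delta(x,0)\le-\frac{(2-aL)(m-\gamma_0)a^2}{2(2-a\gamma_0)}|\nabla U(x)|^2.
\]
For bounded $v$, the Lipschitz property of $\nabla U$ gives $\Delta(x,v)-\Delta(x,0)=O(1+|x|)$. By strong convexity,
\begin{equation}\label{eq:bounded}
\Delta(x,v)\to-\infty\quad\text{as }|x|\to\infty\text{ with }v\text{ bounded.}
\end{equation}

\textbf{Step 2: loss of energy in two iterations.}
Implement the test by accepting when $\Delta\le\omega$, where $\omega$ is standard exponential. Upon acceptance, (\ref{eq:energy}) shows that $H$ changes by $\Delta+N-N^*\le\omega+N$. Upon rejection, the new momentum is $(1-2c)u-2\sqrt{c(1-c)}\,\zeta$, so $H$ increases by at most $N$.

Fix the values of $(\zeta,\zeta',\omega)$ for two iterations. We claim that $H(z_2)-H(z_0)\to-\infty$ as $|z_0|\to\infty$. If not, there is a sequence with $|z_0|\to\infty$ along which both increments of $H$ are bounded. Then $|z_1|\to\infty$ as well. Passing to a subsequence, we may assume that the two acceptance decisions do not vary.

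Suppose that one of the iterations is a rejection. As $|1-2c|<1$, its bounded increment forces $u$, and hence $v$, to be bounded. By (\ref{eq:bounded}), the proposal is eventually accepted, a contradiction.

Both iterations are therefore acceptances, and in each of them $\Delta$ and $N^*$ are bounded. By (\ref{eq:bounded}), $|u_0|\to\infty$ and $|u_1|\to\infty$. Boundedness of $N$ and $N^*$ gives, in each iteration,
\begin{gather*}
v=\sqrt c\,u+O(1),\qquad v^*=\sqrt c\,u^*+O(1),\\
w=(1-c)u+O(1),\qquad w^*=(1-c)u^*+O(1),\\
w^*=\lambda w+O(1),\qquad w=\lambda w^*+O(1).
\end{gather*}
If $|\lambda|<1$, then $w$ and hence $u$ are bounded, a contradiction. If $|\lambda|=1$, then $u^*=\lambda u+O(1)$, and (\ref{eq:T}) gives
\[
T(x_2)=-\lambda T(x_1)+O(1)=T(x_0)+O(1).
\]
Thus $x_2-x_0$ is bounded. On the other hand, adding the formulas (\ref{eq:leap}) for $v^*$ in the first iteration and $v$ in the second gives $x_2-x_0=2\epsilon\sqrt c\,u_1+O(1)$. This contradicts $|u_1|\to\infty$ and proves the claim.

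\textbf{Step 3: the drift condition.}
Let $\mathcal V=\me^{H/2}$. The ratio $\mathcal V(z_2)/\mathcal V(z_0)$ is bounded by a product of two independent copies of $\me^{(\omega+N)/2}$, which is integrable. By Step 2 and dominated convergence, $\EE_z\mathcal V(z_2)/\mathcal V(z)\to0$ as $|z|\to\infty$. Hence $\EE_z\mathcal V(z_2)\le\mathcal V(z)/2+C1_S(z)$ for a compact set $S$.

By Section~\ref{sec:blocks}, the two-step chain is irreducible and aperiodic, and $S$ is small. For such a chain, this drift condition implies $d_{2n}(z)\le C\mathcal V(z)\rho^n$ for all $z$ and some $\rho<1$ (Meyn and Tweedie, 2009, Theorem 15.0.1). Since $d_n(z)$ is nonincreasing in $n$, the modified algorithm is geometrically ergodic from every starting point.

\end{document}
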